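\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathbf{M}}
\newcommand{\lowP}{\underline{P}}

\title{Optimal growth rates of one-sided Skeptics\\ in coin-tossing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what Skeptic loses in the biased-coin game when he may only
buy, or only sell, the tickets. From an arbitrary prior we construct a
buying strategy whose log capital is, up to $O(\log n)$, at least an
explicit Kullback divergence determined by the number of heads and the log
loss of the prior. No larger exponential rate can be guaranteed in terms of
these quantities. Then, for a rational ticket price and lower
semicomputable capital processes with discarding allowed, we find how rich
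an unrestricted Skeptic can become on a path where all buyers and all
sellers stay bounded. For a computable nondecreasing integer function $g$,
his log capital can eventually stay above $g(n)$ if and only if
$\sum g(n)^2/n^2<\infty$. Its largest possible order along a subsequence is
$\sqrt{n\log\log n}$. He can even become infinitely rich while paying a
fixed bid--ask spread. For the fair coin this holds for every spread that
contains the fair price and has width less than $1/2$.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
bid--ask spread, game-theoretic probability, Kullback divergence, law of
the iterated logarithm, Martin-L\"of randomness, one-sided strategy,
universal prior.

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk (2001) \cite{sv}, a
departure from randomness is measured by the capital that Skeptic can make
from it. Kumon, Takemura and Takeuchi (2008) \cite{ktt} expressed the
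capital of a Bayesian Skeptic in the biased-coin game as a likelihood
ratio, and for the beta prior they identified its growth rate with a
Kullback divergence. For a Skeptic who may only buy tickets they studied
the positive part of the beta-binomial strategy; see also Horikoshi and
Takemura (2008) \cite{ht}. They proposed to study optimality for priors
that account for higher order patterns.

In this paper we solve the one-sided problem for arbitrary priors. The
positive part is then inadequate, since a prior may make all of its profit
by selling. We give a different conversion. Delete tails from the path
until its total empirical entropy is no larger than the log loss of the
prior. A buyer can earn, up to $O(\log n)$ in log capital, what the best
constant-proportion buyer would earn on the shortened path
(Theorem~\ref{thm:convert}). The resulting exponential rate is the best
that can be guaranteed from the frequency of heads and the log loss
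(Theorem~\ref{thm:optimal}).

We then compare a buyer and a seller, who keep separate accounts, with an
unrestricted Skeptic. The capital of a strategy is the product of the
capitals of its positive and negative parts. So for computable strategies
one of the two always earns at least half of the log capital. However, no
computable prior is optimal for all patterns. An optimal prior exists in
the wider class of lower semicomputable priors, and there the factorization
is unavailable, because the positive part is not monotone in the prior.
Call a path {\it one-sided random} if all lower semicomputable buyers and
sellers stay bounded on it.

The closest earlier results concern the fair coin. Barmpalias, Fang and
Lewis-Pye (2020) \cite{bfl} treated effective mixtures of computable
one-sided strategies. Such mixtures succeed on every path of effective
Hausdorff dimension below $1/2$, and they can all fail at dimension $1/2$.
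Barmpalias and Liu \cite{bl}, answering questions of Kastermans and
Hitchcock, showed that a one-sided random path need not be Martin-L\"of
random. Their theorem also allows the side to vary effectively from round
to round, which we do not consider. We know of no earlier determination of
how far from random such a path can be.

Let the ticket price $\rho$ be rational, and let $d_n$ be the log capital
of the optimal lower semicomputable prior. We prove the following.
\begin{itemize}
\item For computable nondecreasing $g:\mathbb N\to\mathbb N$, some
one-sided random path has $d_n\ge g(n)$ for all large $n$ if and only if
$\sum g(n)^2/n^2<\infty$ (Theorem~\ref{thm:series}).
\item Every one-sided random path has $d_n\le O(\sqrt{n\log\log n})$, and
some such path attains this order infinitely often
(Theorem~\ref{thm:lil}).
\item On some one-sided random path, a lower semicomputable Skeptic who
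sells at $a\le\rho$ and buys at $b\ge\rho$ becomes infinitely rich whenever
$a/\rho+(1-b)/(1-\rho)>1$ (Theorem~\ref{thm:spread}).
\end{itemize}
The last result shows that a path need not have a smallest probability
interval for which it is Martin-L\"of random, even up to arbitrarily small
enlargements.

Skeptic's strategies below use geometric means of forecasts, a device
familiar from Vovk (1987) \cite{vovk}. On Reality's side, the reduction to
a finite enumeration game follows Muchnik (2009) \cite{muchnik} and
\cite{bl}, and the idea of exploiting the variance of the opponent's
capital appears in \cite{bl}. The new device is a random pruning of the
tree, under which Reality's first order loss cancels exactly.

Section~\ref{sec:notation} sets up the games. Section~\ref{sec:convert}
gives the buying strategy and its optimality. In Section~\ref{sec:capital}
we state the two growth theorems and prove Skeptic's half of each, and in
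Section~\ref{sec:reality} we prove Reality's half.
Section~\ref{sec:spread} treats the bid--ask spread. Numerical examples and
concluding remarks are in Sections~\ref{sec:numerical}
and~\ref{sec:remarks}.

\section{Notations on one-sided coin-tossing games}
\label{sec:notation}

We write 1 for heads and 0 for tails, and fix $0<\rho<1$. A finite binary
word $w$ has length $|w|$ and $h(w)$ heads. The empty word is $\Box$. The
risk neutral measure is $P(w)=\rho^{h(w)}(1-\rho)^{|w|-h(w)}$. For a path
$\xi=x_1x_2\dots$ we put $\xi^n=x_1\dots x_n$. Logarithms are natural
unless a base is shown. For $0\le a\le b\le1$ consider the following game.

\medskip\noindent
\textsc{Coin-Tossing Game with Bid $a$ and Ask $b$}\\
\textbf{Protocol:}
\begin{quote}
Skeptic starts with ${\cal K}_0\ge0$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1em} Skeptic announces $M_n^+\ge0$ and $M_n^-\ge0$.\\
\hspace*{1em} Reality announces $x_n\in\{0,1\}$.\\
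\hspace*{1em} Skeptic keeps
${\cal K}_n\le{\cal K}_{n-1}+M_n^+(x_n-b)+M_n^-(a-x_n)$.\\
END FOR
\end{quote}
Skeptic may discard money, and he must keep his capital nonnegative on all
paths. As a function $F\ge0$ of the word, his capital satisfies
\begin{equation}
\label{eq:process}
F(w)\ge qF(w1)+(1-q)F(w0)\qquad\text{for all } q\in[a,b].
\end{equation}
Conversely, he obtains any such $F$ by holding $F(w1)-F(w0)$ tickets. We
call $F$ an {\it $[a,b]$-process}. Selling at price 0 and buying at price 1
are useless. Hence we call a $[0,\rho]$-process a {\it buying process} and
a $[\rho,1]$-process a {\it selling process}.

For a finitely supported $f\ge0$, the least $[a,b]$-process dominating $f$
is given by the backward induction
\begin{equation}
\label{eq:backward}
F(w)=\max\Bigl\{f(w),\ \max_{q\in\{a,b\}}\bigl(qF(w1)+(1-q)F(w0)\bigr)\Bigr\}.
\end{equation}
It is monotone in $f$. We denote it by $f^+$ in the buying case and by
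$f^-$ in the selling case. If $f$ is the indicator of
$A\subset\{0,1\}^n$, we call $F(\Box)$ the {\it $[a,b]$-price} of $A$. The
$[\rho,\rho]$-price is $P(A)$.

A {\it prior} is a function $Q\ge0$ with $Q(\Box)\le1$ and
$Q(w)\ge Q(w0)+Q(w1)$. Its Bayesian capital process is the
$[\rho,\rho]$-process $Q/P$. A function on words is {\it effective} (lower
semicomputable) if it is the limit of a computable nondecreasing sequence
of rational-valued functions. {\it Whenever effective processes are
discussed, $\rho$ is assumed to be rational.} There is an effective prior
$\M>0$ that dominates every effective prior up to a constant factor
\cite{dh}. We write
\[
d_n=\log\frac{\M(\xi^n)}{P(\xi^n)}.
\]
The path is Martin-L\"of random for $P$ if and only if
$\sup_n d_n<\infty$. It is {\it one-sided random} if every effective buying
process and every effective selling process is bounded on it.

\begin{remark}
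One-sidedness is often defined by requiring $F(w1)\ge F(w0)$ of a
$P$-supermartingale. This gives the same paths. Such an $F$ is a buying
process. Conversely, an effective buying process takes this form when each
$F(w1)$ is raised to $\max\{F(w1),F(w0)\}$.
\end{remark}

\begin{lemma}
\label{lem:universal}
There are an effective buying process $U$ and an effective selling process
$V$, with $U(\Box),V(\Box)\le1$, such that every path with
$\liminf_n(U+V)(\xi^n)<\infty$ is one-sided random.
\end{lemma}

\begin{proof}
Enumerate the nonnegative effective functions by finitely supported
rational approximations $f_{e,t}$, $e\ge1$, nondecreasing in $t$. Freeze
the $e$-th approximation just before $f_{e,t}^+(\Box)$ would exceed 1, and
put $U=\sum_e2^{-e}\lim_tf_{e,t}^+$. Then $U$ dominates every effective
buying process up to a constant factor. Define $V$ in the same way.

Suppose that an effective buying process $F$ is unbounded on $\xi$. Put
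$F_j(w)=1$ if $F>2^j$ at some prefix of $w$, including $w$ itself, and
$F_j(w)=2^{-j}F(w)$ otherwise. Then $\sum_{j\ge1}F_j$ is an effective
buying process that tends to infinity on $\xi$. Hence $U(\xi^n)\to\infty$.
The selling case is symmetric.
\end{proof}

\section{One-sided Bayesian strategy and its optimality}
\label{sec:convert}

This section needs no computability assumption. For $0\le\lambda<1$ define
$p_\lambda\in[\rho,1)$ and $A_\lambda$ by
\[
(1-p_\lambda)^{1-\lambda}=1-\rho,\qquad A_\lambda=p_\lambda^{1-\lambda}/\rho,
\]
and put $p_1=1$, $A_1=1/\rho$. Both are continuous and increasing in
$\lambda$, and $p_0=\rho$, $A_0=1$. If $r_0,r_1>0$ and $r_0+r_1\le1$, then
\begin{equation}
\label{eq:holder}
r_0^\lambda\le1,\qquad \rho A_\lambda r_1^\lambda+(1-\rho)r_0^\lambda\le1.
\end{equation}
Indeed, for $\lambda<1$ the last sum equals
$p_\lambda^{1-\lambda}r_1^\lambda+(1-p_\lambda)^{1-\lambda}r_0^\lambda$ and
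H\"older's inequality applies. The case $\lambda=1$ is clear. The two
inequalities are (\ref{eq:process}) for $q=0$ and $q=\rho$. Therefore
$Q(w)^\lambda A_\lambda^{h(w)}$ is a buying process for every positive
prior $Q$.

Let $H(p)=-p\log p-(1-p)\log(1-p)$, and let $D(p\|\rho)$ be the Kullback
divergence. Put $D^+(p\|\rho)=D(p\|\rho)$ for $p>\rho$ and
$D^+(p\|\rho)=0$ otherwise. For $0\le h\le n$ and $\ell\in[0,\infty]$
define
\begin{equation}
\label{eq:G}
G(h,n,\ell)=mD^+\Bigl(\frac hm\Big\|\rho\Bigr),\qquad
m=\max\Bigl\{m'\in[h,n]:\ m'H\Bigl(\frac h{m'}\Bigr)\le\ell\Bigr\}.
\end{equation}
For $h>0$ the function $m'H(h/m')$ increases strictly from 0, so $m$ is the
length left after deleting tails as described in
Section~\ref{sec:intro}. The function $G$ is homogeneous of degree one, and
it is continuous for $h>0$.

\begin{theorem}
\label{thm:convert}
For every prior $Q$ there is a buying process $F$ with $F(\Box)\le1$ such
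that, for all words $w$ of length $n\ge1$,
\[
\log F(w)\ge G\bigl(h(w),n,-\log Q(w)\bigr)-\log\bigl(8n(n+1)\bigr).
\]
If $Q$ is effective and $\rho$ is rational, then $F$ is effective.
\end{theorem}

\begin{proof}
Write $h=h(w)$. Let $\bar Q$ be the average of $Q$ and the beta-binomial
prior $h!(n-h)!/(n+1)!$, and put
\[
F(w)=\frac12\int_0^2\bar Q(w)^{\mu\wedge1}A_{\mu\wedge1}^{h}\,d\mu.
\]
This is a buying process with $F(\Box)\le1$. It increases with $Q$, which
gives the last assertion.

Let $\ell=-\log Q(w)$, take $m$ from (\ref{eq:G}), and put $p=h/m$. Then
$\ell^*=mH(p)$ equals $\min\{\ell,nH(h/n)\}$. In particular
$\ell^*\le n\log2$. Since $\binom nh\le e^{nH(h/n)}$, we have
$\bar Q(w)\ge e^{-\ell^*}/(2(n+1))$.

Choose $\lambda$ with $p_\lambda=\max\{p,\rho\}$. If $\rho<p<1$, then
$(1-p)^\lambda=(1-p)/(1-\rho)$, and so
\[
e^{-\lambda\ell^*}A_\lambda^h
=\Bigl(\frac p\rho\Bigr)^h\Bigl(\frac{1-p}{1-\rho}\Bigr)^{m-h}
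=e^{G(h,n,\ell)}.
\]
The first and last terms also agree if $p\le\rho$ or $p=1$. For
$\lambda\le\mu\le\lambda+1/n$ the integrand is therefore at least
$e^{G(h,n,\ell)}/(4(n+1))$. Integrating over this interval proves the
theorem.
\end{proof}

Thus if the frequency of heads tends to $\theta>0$ and the log loss per
round tends to $\eta$, the buyer's growth rate is at least
$G(\theta,1,\eta)$. This cannot be improved.

\begin{theorem}
\label{thm:optimal}
Let $0<\theta<1$ and $0\le\eta<\infty$. There is a prior $Q$ such that for
every buying process $F$ some path satisfies
\[
\frac{h(\xi^n)}n\to\theta,\qquad -\frac{\log Q(\xi^n)}n\to\eta,\qquad
\limsup_n\frac{\log F(\xi^n)}n\le G(\theta,1,\eta).
\]
\end{theorem}

\begin{proof}
Take $m\in[\theta,1]$ from the definition of $G(\theta,1,\eta)$ and put
$p=\theta/m$. Fix a set of rounds of density $m$. Let $R_q$ give
independent tosses with probability of heads $q$ in these rounds, and tails
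in all other rounds. Choose $q$ with $m(H(p)+D(p\|q))=\eta$. Here $q=p$
unless $\eta>H(\theta)$, in which case $p=\theta$. Put $Q=R_q$. The first
two limits hold $R_p$-almost surely.

All conditional probabilities of heads under $R_{p\wedge\rho}$ lie in
$[0,\rho]$. Hence $FR_{p\wedge\rho}/R_p$ is a nonnegative supermartingale
under $R_p$, and it is almost surely bounded. Finally
$n^{-1}\log(R_p/R_{p\wedge\rho})(\xi^n)\to mD^+(p\|\rho)$ almost surely.
\end{proof}

\begin{remark}
\label{rem:square}
Suppose that Reality obeys the strong law, so that $\theta=\rho$, and that
$Q/P$ grows at the exponential rate $\gamma>0$. Then
$\eta=H(\rho)-\gamma$, and the optimal guaranteed rate of a buyer is
positive. Expanding at $m=1$ gives
\[
G\bigl(\rho,1,H(\rho)-\gamma\bigr)\sim
\frac{\rho\,\gamma^2}{2(1-\rho)\log^2(1-\rho)}\qquad(\gamma\to0).
\]
\end{remark}

\section{Capital process on one-sided random paths}
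\label{sec:capital}

Our two main theorems describe the possible growth of $d_n$ when neither a
buyer nor a seller succeeds.

\begin{theorem}
\label{thm:series}
Let $\rho$ be rational and let $g:\mathbb N\to\mathbb N$ be computable and
nondecreasing. There is a one-sided random path with $d_n\ge g(n)$ for all
large $n$ if and only if
\[
\sum_{n\ge1}\frac{g(n)^2}{n^2}<\infty.
\]
\end{theorem}

\begin{theorem}
\label{thm:lil}
Let $\rho$ be rational. There are constants $0<c_\rho\le C_\rho<\infty$
such that
\[
\limsup_n\frac{d_n}{\sqrt{n\log\log n}}
\]
is at most $C_\rho$ on every one-sided random path, and at least $c_\rho$
on some one-sided random path.
\end{theorem}

Since $g$ is nondecreasing, the series converges if and only if
$\sum_kg(2^k)^22^{-k}$ converges. In this section we prove Skeptic's half
of both theorems. We let the exponent of Section~\ref{sec:convert} decrease
with time, which preserves monotonicity in the prior.

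\begin{lemma}
\label{lem:skeptic}
Let $1/2\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ be computable. Uniformly in
this sequence, there are an effective buying process $F$ and an effective
selling process $F'$, with initial values at most 1, such that on every
path
\[
\log\max\{F,F'\}(\xi^n)\ge S_n-C\sum_{t\le n}\lambda_t^2,\qquad
S_n=\lambda_nd_n+\sum_{t=1}^{n-1}(\lambda_t-\lambda_{t+1})d_t.
\]
The constant $C$ depends only on $\rho$.
\end{lemma}

\begin{proof}
Put $B_\lambda(1)=\rho^\lambda A_\lambda$,
$B_\lambda(0)=(1-\rho)^\lambda$ and $S_0=\lambda_1d_0\le0$. Define
\[
F(\xi^n)=e^{S_n}\prod_{t\le n}B_{\lambda_t}(x_t).
\]
The coefficients of the $d_t$ in $S_n$ are nonnegative, so $F$ is
effective. We have $S_n-S_{n-1}=\lambda_n(d_n-d_{n-1})$. With
$r_x=\M(\xi^{n-1}x)/\M(\xi^{n-1})$, round $n$ therefore multiplies $F$ by
$A_{\lambda_n}r_1^{\lambda_n}$ on heads and by $r_0^{\lambda_n}$ on tails.
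By (\ref{eq:holder}), $F$ is a buying process.

Taylor's formula on $0\le\lambda\le1/2$ gives
\[
\log B_\lambda(x)=\alpha\lambda(x-\rho)+O(\lambda^2),\qquad
\alpha=-\rho^{-1}\log(1-\rho)>0.
\]
Exchanging heads and tails gives a selling process $F'$ with the same
$S_n$, and with $\alpha$ replaced by $-\alpha'$, where
$\alpha'=-(1-\rho)^{-1}\log\rho>0$. The terms in $x_t-\rho$ cancel in the
average $(\alpha'\log F+\alpha\log F')/(\alpha+\alpha')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series} for a divergent series]
Suppose that $d_n\ge g(n)$ for all large $n$. Put
$\omega_k=\min\{1,g(2^k)2^{-k/2}\}$ and
$\Omega_K=\sum_{k=0}^K\omega_k^2$. Then $\Omega_K\to\infty$. For a small
rational $\epsilon>0$ apply Lemma~\ref{lem:skeptic} to
\[
\lambda_t=\epsilon\sum_{k:\,2^k\ge t}2^{-k/2}\omega_k.
\]
At $n=2^K$ we get
\[
S_n\ge\epsilon\sum_{k\le K}2^{-k/2}\omega_kg(2^k)-O(1)
\ge\epsilon\Omega_K-O(1).
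\]
Splitting $\lambda_t$ into the terms with $k\le K$ and those with $k>K$, we
also get
\[
\sum_{t\le n}\lambda_t^2
\le2\epsilon^2\sum_{j,k\le K}\omega_j\omega_k2^{-|j-k|/2}
+2\epsilon^22^K\Bigl(\sum_{k>K}2^{-k/2}\Bigr)^2
\le12\epsilon^2(\Omega_K+1).
\]
If $12C\epsilon<1$, then $\max\{F,F'\}$ is unbounded. So the path is not
one-sided random.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lil}]
For $k\ge2$ apply Lemma~\ref{lem:skeptic} to the constant sequence
$\lambda^{(k)}=\sqrt{2^{-k}\log k}$. Add the resulting buying processes
with weights $k^{-2}$, and do the same for the selling processes. On a
one-sided random path both sums are bounded. Hence
\[
\lambda^{(k)}d_n-Cn(\lambda^{(k)})^2\le2\log k+O(1)
\]
uniformly in $n$ and $k$. For $2^{k-1}<n\le2^k$ this gives
$d_n\le(C+2+o(1))\sqrt{2^k\log k}$.
\end{proof}

\begin{remark}
For the fair coin, the effective Hausdorff dimension of a path is
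$1-\limsup_nd_n/(n\log2)$. If it is less than 1, then
Lemma~\ref{lem:skeptic} with a small constant $\lambda$ gives an effective
one-sided process that grows exponentially along a subsequence. So the
threshold $1/2$ found for mixtures in \cite{bfl} becomes 1 for effective
processes.
\end{remark}

\section{Strategy of Reality}
\label{sec:reality}

We construct one-sided random paths from the following finite game.

\medskip\noindent
\textsc{Naming Game}\\
\textbf{Protocol:}
\begin{quote}
REPEAT until Reality stops:\\
\hspace*{1em} Reality names a new nonempty word $y$.\\
\hspace*{1em} Skeptic announces a label $s(y)\in[0,1]$.\\
END REPEAT
\end{quote}
Put $u(y)=s(y)^2$ and $v(y)=(1-s(y))^2$ for named words, and $u=v=0$
elsewhere. The label says how the buyer and the seller share the task of
being rich at $y$. Reality's {\it score} is
\[
\sqrt{u^+(\Box)}+\sqrt{v^-(\Box)}\ \in[0,2].
\]
She wants a score of almost 1 while naming only a small set.

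A {\it plan} is a strategy of Reality that names only words of bounded
length. When the labels are restricted to a finite rational grid, a plan is
a finite table. All our requirements on such tables are decidable. So once
a suitable plan is known to exist, it can be found by search.

\begin{lemma}
\label{lem:path}
Let $(\sigma_k,\epsilon_k)_{k\ge1}$ be a computable sequence of plans and
rationals with $0<\epsilon_k\le1/2$ and $\sum\epsilon_k<\infty$. Suppose
that $\sigma_k$ guarantees a score of at least $1-\epsilon_k$ against
labels in $2^{-k}\mathbb Z\cap[0,1]$. Then there is a computably enumerable
tree $\mathcal T$ of finite sequences of words with the following
properties.
\begin{itemize}
\item[(i)] For each $(y_1,\dots,y_{k-1})\in\mathcal T$, the words $y$ with
$(y_1,\dots,y_{k-1},y)\in\mathcal T$ are all named in a single play of
$\sigma_k$.
\item[(ii)] The concatenation $\xi=y_1y_2\dots$ of some infinite branch of
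$\mathcal T$ is one-sided random.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_t,V_t$ be nonnegative rational approximations from below of the
processes in Lemma~\ref{lem:universal}, and put $\Phi=\sqrt U+\sqrt V$. Let
$T_0=1$ and $T_k=T_{k-1}(1+2^{2-k})/(1-\epsilon_k)$. This sequence is
bounded.

Put the empty sequence in $\mathcal T$. For each $(y_1,\dots,y_{k-1})$ that
enters $\mathcal T$, with concatenation $w$, start a play of $\sigma_k$.
All these plays run in parallel. When the play names $y$, put
$(y_1,\dots,y_{k-1},y)$ in $\mathcal T$. Then wait for a stage $t$ and a
grid point $s$ with
\[
U_t(wy)\ge T_k^2s^2,\qquad V_t(wy)\ge T_k^2(1-s)^2,
\]
and use $s$ as the label of $y$. If $\Phi(wy)>T_k(1+2^{-k})$, the wait
ends: for large $t$ the largest grid point not exceeding
$\min\{1,\sqrt{U_t(wy)}/T_k\}$ will do.

Suppose that $\Phi(w)\le T_{k-1}(1+2^{1-k})$, as is true for $k=1$ and
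$w=\Box$. If the play at $w$ were completed, then $U(w\,\cdot)\ge T_k^2u^+$
and $V(w\,\cdot)\ge T_k^2v^-$. This would give
$\Phi(w)\ge T_k(1-\epsilon_k)$, a contradiction. So some named word $y_k$
never receives a label, and $\Phi(wy_k)\le T_k(1+2^{-k})$. By induction we
obtain a branch with $\liminf_n\Phi(\xi^n)<\infty$, and
Lemma~\ref{lem:universal} applies.
\end{proof}

We record a consequence of (i). Suppose that each $\sigma_k$ names only
words of one length $n_k$. Suppose also that the set it names always has
$[a_k,b_k]$-price at most $\delta_k$, for computable rational sequences
$a_k,b_k,\delta_k$. Then there are uniformly effective
$[a_k,b_k]$-processes $F_k$ with
\begin{equation}
\label{eq:gain}
F_k(\Box)\le1,\qquad F_k(\xi^n)=1/\delta_k\quad\text{for }
n\ge N_k=n_1+\dots+n_k.
\end{equation}
Indeed, on words of length at least $N_k$ let $F_k$ be $1/\delta_k$ if the
word extends the concatenation of some $(y_1,\dots,y_k)\in\mathcal T$, and
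0 otherwise. Define it on shorter words by (\ref{eq:backward}). By (i) it
is at most 1 at length $N_{k-1}$, and hence also at $\Box$.

It is enough to find randomized plans.

\begin{lemma}
\label{lem:derandomize}
Suppose that, from some position, a randomized plan has expected score at
least $z$ against every strategy of Skeptic. Suppose that its named set
violates a given requirement with probability at most $r<z/2$. Then from
that position some plan always meets the requirement and scores at least
$z-2r$.
\end{lemma}

\begin{proof}
With the word length bounded, the game has bounded length and is
determined. If no such plan exists, Skeptic can force either a violation or
a score below $z-2r$. Since scores are at most 2, the expected score
against this strategy is less than $z$.
\end{proof}

We now describe the {\it random pruning} of depth $n=2m$. For each word $w$
of even length less than $n$, fix $\gamma_w\in[0,1/2]$. Mark these words
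independently with probabilities $\gamma_w$, without showing the marks to
Skeptic. Reality explores $\Box$ by the following recursive rule.
\begin{quote}
To explore a word $w$ of length $n$, name it. To explore a shorter $w$,
first explore $w00$ and $w11$. Then look at the mark of $w$. If $w$ is
unmarked, also explore $w01$ and $w10$.
\end{quote}
The named set $A$ depends only on the marks. If all $\gamma_w$ equal
$\gamma$, then
\begin{equation}
\label{eq:size}
E\,P(A)=\bigl(1-2\rho(1-\rho)\gamma\bigr)^m\le e^{-\rho(1-\rho)\gamma n}.
\end{equation}

Let $P_0$ be the random measure that generates a word two letters at a
time, producing $00$ after a marked word and following $P$ otherwise.
Define $P_1$ in the same way with $11$. Both are supported by $A$. We write
$P_0f$ for the integral of $f$ over $\{0,1\}^n$. The conditional
probabilities of heads lie in $\{0,\rho\}$ under $P_0$ and in $\{\rho,1\}$
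under $P_1$. Hence
\begin{equation}
\label{eq:natural}
F(\Box)\ge P_0F\ \text{ for buying }F,\qquad
F(\Box)\ge P_1F\ \text{ for selling }F.
\end{equation}
Let $\bar P$ be the nonrandom measure under which the pair following $w$
has the law $(1-\gamma_w)P+\gamma_w(\delta_{00}+\delta_{11})/2$. Put
\[
c=\rho^{-2}+(1-\rho)^{-2},\qquad \Gamma=\sum_w\bar P(w)\gamma_w^2.
\]
The next lemma is the key estimate. By (\ref{eq:size}) Reality's saving is
of first order in $\gamma$, whereas her loss is only of second order.

\begin{lemma}
\label{lem:prune}
Suppose that, each time the random pruning names a word $y$, Skeptic
chooses $u(y),v(y)\ge0$ with $\sqrt{u(y)}+\sqrt{v(y)}\ge1$, as a function
of the play so far. Then
\[
E\bigl[\sqrt{P_0u}+\sqrt{P_1v}\,\bigr]\ge e^{-c\Gamma/2}.
\]
In particular, the expected score of the random pruning is at least
$e^{-c\Gamma/2}$.
\end{lemma}

\begin{proof}
For an explored word $w$, let $X(w)$ be the square root of the integral of
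$u$ under $P_0$ started from $w$. Define $Y(w)$ in the same way from $v$
and $P_1$, and put $Z=X+Y$. These values are fixed when the exploration of
$w$ ends. For $|w|<n$ put $\gamma=\gamma_w$ and
\[
\Delta=X(w11)-X(w00)+Y(w00)-Y(w11),\qquad
\zeta=\frac{\gamma}{2(1-\gamma)},\qquad \kappa_w=\sqrt{1+c\zeta^2}.
\]

If $w$ is marked, then
\begin{equation}
\label{eq:marked}
\kappa_wZ(w)\ge X(w00)+Y(w11)=\frac{Z(w00)+Z(w11)}2-\frac\Delta2.
\end{equation}
If $w$ is unmarked, then $X(w)^2=\sum_eP(e)X(we)^2$, where $e$ ranges over
the four pairs. The weights $q=P+\zeta(\delta_{11}-\delta_{00})$ satisfy
$\sum_eq(e)^2/P(e)=\kappa_w^2$. So the Cauchy--Schwarz inequality gives
$\kappa_wX(w)\ge\sum_eq(e)X(we)$. Adding the same inequality for $Y$, with
$-\zeta$ in place of $\zeta$, we get
\begin{equation}
\label{eq:unmarked}
\kappa_wZ(w)\ge\sum_eP(e)Z(we)+\zeta\Delta.
\end{equation}

Now $\Delta$, $Z(w00)$ and $Z(w11)$ are fixed before the mark of $w$ is
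looked at, and $(1-\gamma)\zeta=\gamma/2$. Therefore $\Delta$ cancels when
(\ref{eq:marked}) and (\ref{eq:unmarked}) are averaged over this mark. By
backward induction, the conditional expectation of $Z(w)$ at the start of
the exploration of $w$ is at least $\varphi(w)$, where $\varphi=1$ at
length $n$ and
\[
\varphi(w)=\kappa_w^{-1}\sum_e\bar P(e\mid w)\varphi(we).
\]
Thus $\varphi(\Box)$ is the $\bar P$-expectation of the product of the
$\kappa_w^{-1}$ along a path. Since $\log\kappa_w\le c\gamma_w^2/2$,
Jensen's inequality gives $\varphi(\Box)\ge e^{-c\Gamma/2}$. The last
assertion follows from (\ref{eq:natural}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series} for a convergent series]
Put $g_k=g(2^{k+2})$ and
\[
\gamma_k=\frac{2g_k+3k}{\rho(1-\rho)2^k},\qquad
\delta_k=3^{-g_k}4^{-k},\qquad
\epsilon_k=c\,2^k\gamma_k^2+2\cdot4^{-k}.
\]
Then $\sum\epsilon_k<\infty$. Choose $k_0$ so that
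$\gamma_k,\epsilon_k\le1/2$ for $k\ge k_0$.

Use the random pruning of depth $2^k$ with all marking probabilities equal
to $\gamma_k$. By Lemma~\ref{lem:prune} its expected score is at least
$1-c2^k\gamma_k^2$. By (\ref{eq:size}) and Markov's inequality,
$P(A)>\delta_k$ has probability at most $(4/e^3)^k\le4^{-k}$.
Lemma~\ref{lem:derandomize} gives a plan with score at least $1-\epsilon_k$
and $P(A)\le\delta_k$.

Apply Lemma~\ref{lem:path} to these plans, taken in the order
$k=k_0,k_0+1,\dots$. Let $F_k$ be the $[\rho,\rho]$-process of
(\ref{eq:gain}) for the plan of depth $2^k$. Then
$F_k(\xi^n)=1/\delta_k$ for $n\ge2^{k+1}$. Hence the effective process
$F=\sum_k2^{-k}F_k$ satisfies $F(\xi^n)\ge2^ke^{g(n)}$ for
$2^{k+1}\le n\le2^{k+2}$. Since $FP$ is an effective prior,
$d_n-g(n)\to\infty$.
\end{proof}

This construction only gives $g(n)=o(\sqrt n)$. To reach the iterated
logarithm, Reality makes an attempt at each of many scales. Each attempt
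adds a little to her score, and she arranges that no attempt lowers it.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lil}]
For large $k$ define $\gamma_k\le1/2$ by
\[
L_k:=\exp(c\,2^{k-1}\gamma_k^2)=k^{1/3}.
\]
Let $\psi_k=\lfloor c_1\sqrt{2^k\lfloor\log_2k\rfloor}\rfloor$. By
(\ref{eq:size}) we can choose a rational $c_1>0$, depending only on $\rho$,
such that the random pruning of depth $2^k$ with probability $\gamma_k$ has
$E\,P(A)\le4^{-\psi_k}$.

A {\it $(k,K)$-plan} names only words of lengths $2^k+2^{k+1}+\dots+2^j$
with $k\le j\le K$. We write $j(y)$ for the last exponent, and we require
that in every play
\begin{equation}
\label{eq:weight}
\sum_{y\text{ named}}2^{\psi_{j(y)}}P(y)\le2^{1-k}.
\end{equation}
The $(K+1,K)$-plan names nothing and scores 0. Fix $0<\epsilon\le1/2$.

\smallskip
{\it Claim.} Let $k$ be large in terms of $\epsilon$ and $\rho$, and let
$K\ge k$. If a $(k+1,K)$-plan guarantees the score $\phi\le1-\epsilon$,
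then a $(k,K)$-plan guarantees $\phi+\epsilon^2/(64k)$.

\smallskip
To prove the claim, write $n=2^k$ and $L=L_k$. First Reality plays the
given plan after each prefix $y\in\{0,1\}^n$ in turn. This contributes at
most $2^{-k}$ to (\ref{eq:weight}). It yields functions $f,f'\ge0$ on
$\{0,1\}^n$ with
\[
f+f'=\phi,\qquad u^+\ge f^2,\qquad v^-\ge f'^2.
\]
Let $\tau^2$ be the common variance of $f$ and $f'$ under $P$. Since
$0\le f\le1$, we have $\sqrt{P(f^2)}\ge Pf+\tau^2/2$, and likewise for
$f'$. So the score is already at least $\phi+\tau^2$. If
$\tau\ge\epsilon/(8L^{3/2})$, Reality stops and the claim holds.

Otherwise she continues with the random pruning of depth $n$ and
probability $\gamma_k$. For a word with label $s$ put $\chi=(s-f)_+$ and
$\chi'=(1-s-f')_+$. By (\ref{eq:natural}) and Jensen's inequality, the
final score is at least
\[
P_0f+P_1f'+P_0\chi+P_1\chi'.
\]
We have $\chi+\chi'\ge\epsilon$, so Lemma~\ref{lem:prune} applies to
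$\chi/\epsilon$ and $\chi'/\epsilon$. It gives
\[
E[P_0\chi+P_1\chi']
\ge\frac12\Bigl(E\bigl[\sqrt{P_0\chi}+\sqrt{P_1\chi'}\,\bigr]\Bigr)^2
\ge\frac\epsilon{2L}.
\]
Under the averaged measure $EP_0$ the pairs are independent with law
$(1-\gamma_k)P+\gamma_k\delta_{00}$. Its density with respect to $P$ has
second moment at most $(1+c\gamma_k^2)^{n/2}\le L$. The function $f$ was
fixed before the marks were drawn, so the Cauchy--Schwarz inequality gives
$E\,P_0f\ge Pf-\tau\sqrt L$. The same holds for $P_1f'$. Hence the expected
score is at least
\[
\phi-2\tau\sqrt L+\frac{\epsilon}{2L}\ge\phi+\frac\epsilon{4L}.
\]
The requirement $2^{\psi_k}P(A)\le2^{-k}$ fails with probability at most
$2^{k-\psi_k}$, which is below $\epsilon/(16L)$ for large $k$.
Lemma~\ref{lem:derandomize} gives a continuation that satisfies
(\ref{eq:weight}) and scores at least
$\phi+\epsilon/(8L)\ge\phi+\epsilon^2/(64k)$. This proves the claim.

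\smallskip
Since $\sum1/k=\infty$, for every large $k$ there is $K$ such that some
$(k,K)$-plan guarantees the score $1-\epsilon$. Let $\sigma_i$ be such a
plan for $\epsilon=2^{-i}$, chosen so that $k\ge2$ and $2^k$ is at least
the sum of the maximal word lengths of $\sigma_1,\dots,\sigma_{i-1}$. Apply
Lemma~\ref{lem:path}.

For each $(y_1,\dots,y_i)\in\mathcal T$ with $i\ge1$, restrict $P$ to the
paths extending $y_1\dots y_i$ and multiply it by $2^{\psi_{j(y_i)}}$. By
(\ref{eq:weight}) and induction, the measures of level $i$ have total mass
at most $2^{-i}$. So the sum of all these measures is an effective prior.
On the path of Lemma~\ref{lem:path}, take $n=|y_1\dots y_i|$ and
$j=j(y_i)$. Then $2^j\le n\le2^{j+1}$, and for large $i$
\[
d_n\ge\psi_j\log2-O(1)\ge c_\rho\sqrt{n\log\log n}. \qedhere
\]
\end{proof}

\section{Capital process under a bid--ask spread}
\label{sec:spread}

The buyer and the seller trade at the price $\rho$. We now show that a
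two-sided Skeptic can outdo both of them even at substantially worse
prices.

\begin{theorem}
\label{thm:spread}
Let $\rho$ be rational. There is a one-sided random path $\xi$ such that,
for all $0\le a\le\rho\le b\le1$ with
\begin{equation}
\label{eq:spread}
\beta:=\frac a\rho+\frac{1-b}{1-\rho}>1,
\end{equation}
some effective $[a,b]$-process tends to infinity on $\xi$. For $\rho=1/2$
the condition is $b-a<1/2$.
\end{theorem}

\begin{proof}
Condition (\ref{eq:spread}) implies $a>0$ and $b<1$. By enlarging the
interval slightly we may assume that $a$ and $b$ are rational. We first
show that for all $\epsilon,\delta>0$ some plan, naming words of a single
length, has score at least $1-\epsilon$ and $[a,b]$-price at most $\delta$.

Put $\lowP(y)=a^{h(y)}(1-b)^{|y|-h(y)}$, so that $\lowP\le P$. Let $j$ be a
large even number. Since $\sum_{|y|=j}\lowP(y)/P(y)=\beta^j$, there is a
set $W\subset\{0,1\}^j$ of words with a common number of heads such that
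\[
|W|\,\underline\pi/\pi\ge\beta^j/(j+1),
\]
where $\pi$ and $\underline\pi$ are the values of $P$ and $\lowP$ on $W$.
Put
\[
\gamma=2(j+4)/|W|,\qquad N=\lceil j/\underline\pi\rceil,\qquad n=N(j+2).
\]
Then $\gamma\le1/2$ for large $j$. Call a word a {\it boundary} if its
length is a multiple of $j+2$ and is less than $n$. Use the random pruning
of depth $n$ in which $wy$ is marked with probability $\gamma$ when $w$ is
a boundary and $y\in W$. No other word is marked.

For $j$ letters after each boundary, $\bar P$ follows $P$. Therefore
\[
\Gamma=N|W|\pi\gamma^2\le4(j+4)^2(j+1)^2\beta^{-j}.
\]
By Lemma~\ref{lem:prune}, the expected score is at least $1-o(1)$ as
$j\to\infty$.

Call a boundary $w$ {\it good} if some $wy$ with $y\in W$ is marked.
Boundaries fail to be good independently, each with probability at most
$e^{-2(j+4)}$. So, except with probability
\[
2^{(j+2)N}\,2^N\,e^{-(j+4)N}\le e^{-N},
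\]
every word of length $n$ has at least $N/2$ good boundaries among its
prefixes. Assume that this is the case.

Define $F$ as follows, starting from $F(\Box)=1$. After a boundary that is
not good, keep $F$ constant for $j+2$ rounds. At a good boundary $w$ choose
a marked $wy$ and put $e=y01$. For each factorization $e=e'e''$ let
\[
F(we')=F(w)\frac{1-\lowP(e'')}{1-\lowP(e)}.
\]
On the other extensions of $w$ by at most $j+2$ letters let
$F=F(w)/(1-\lowP(e))$. Keep $F$ constant after round $n$. Every $q\in[a,b]$
gives a letter $x$ probability at least $\lowP(x)$, so $F$ satisfies
(\ref{eq:process}). No named word extends $we$, and
$\lowP(e)=a(1-b)\underline\pi$. Hence the $[a,b]$-price of $A$ is at most
\[
\bigl(1-a(1-b)\underline\pi\bigr)^{N/2}\le e^{-a(1-b)j/2}.
\]
For large $j$, Lemma~\ref{lem:derandomize} now gives the required plan.

Computably list the rational pairs $a\le\rho\le b$ satisfying
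(\ref{eq:spread}) as $(a_k,b_k)$, each pair infinitely often. Let
$\sigma_k$ be a plan for $(a_k,b_k)$ with $\epsilon_k=2^{-k}$ and
$\delta_k=4^{-k}$, and apply Lemma~\ref{lem:path}. By (\ref{eq:gain}), the
sum of $2^{-k}F_k$ over the $k$ with $(a_k,b_k)=(a,b)$ is an effective
$[a,b]$-process that tends to infinity on $\xi$.
\end{proof}

\begin{remark}
In the terminology of de Cooman and De Bock (2022) \cite{cb}, a path is
Martin-L\"of random for $[a,b]$ if all effective $[a,b]$-processes are
bounded on it. For computable randomness and several weaker notions,
Persiau, De Bock and de Cooman (2021) \cite{pbc} showed that each path has
a smallest interval for which it is random, up to arbitrarily small
enlargements. Theorem~\ref{thm:spread} shows that this fails for
Martin-L\"of randomness, a case which to our knowledge had not been
decided. Our path is random for $[0,\rho]$ and for $[\rho,1]$, so the only
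candidate is $\{\rho\}$. But it is not random for any sufficiently small
interval around $\rho$.
\end{remark}

\section{Some numerical examples}
\label{sec:numerical}

Let $\rho=\theta=1/2$, and measure rates in bits per round. Let $p$ be the
frequency of heads on the shortened path, and put $H_2=H/\log2$. An
unrestricted growth rate of $1-H_2(p)/(2p)$ then corresponds to the optimal
guaranteed buying rate $(1-H_2(p))/(2p)$. Table~\ref{tab:rates} lists some
values.

\begin{table}[h]
\caption{Growth rates for the fair coin on balanced paths}
\label{tab:rates}
\begin{center}
\begin{tabular}{lllllll}\hline
$p$ & 0.55 & 0.6 & 0.7 & 0.8 & 0.9 & 1\\ \hline
unrestricted & 0.097 & 0.191 & 0.371 & 0.549 & 0.739 & 1\\
buying only & 0.007 & 0.024 & 0.085 & 0.174 & 0.295 & 0.5\\ \hline
\end{tabular}
\end{center}
\end{table}

For example, let $Q$ treat the odd rounds as fair and predict tails with
certainty in the even rounds. On the path $1010\dots$ its Bayesian capital
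grows by $0.5$ bits per round, while its positive part never bets. The
strategy of Theorem~\ref{thm:convert} uses the same prior. Here $H_2(p)=p$,
so $p\approx0.773$, and the guaranteed rate is about $0.147$ bits per
round.

\section{Concluding remarks}
\label{sec:remarks}

We have found the optimal exponential rate that a buyer can guarantee from
the log loss of an arbitrary prior and the frequency of heads. For
effective processes and rational $\rho$, we have also measured the gap
between two separate one-sided accounts and one unrestricted account. Both
results reflect a square law. A gain of $\gamma$ per round always leaves a
gain of order $\gamma^2$ to one of the two sides, and by pruning the tree
Reality can prevent more.

Two questions remain open. We have not determined the best constant in
Theorem~\ref{thm:lil}. We also do not know whether (\ref{eq:spread}) is
necessary in Theorem~\ref{thm:spread}. Its boundary consists of the
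intervals $t[\rho,1]+(1-t)[0,\rho]$ with $0\le t\le1$, and at the two ends
the conclusion fails by the definition of one-sided randomness.

\end{document}
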